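# Spurious Unit Roots in Tensor-BEKK: A Hidden Covariance Restriction and Its Effect on Estimated Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tensor-BEKK (T-BEKK) model of Gong and Jiang (2026) requires the intercept and the ARCH and GARCH matrices of a BEKK recursion to be Kronecker products. We ask what its Gaussian quasi-maximum likelihood estimator does when the data are stationary, with short-memory volatility, but their unconditional covariance does not respect this structure. The model confines that covariance to a cone of Lebesgue measure zero, and no T-BEKK filter with persistence below one is unbiased for a covariance outside the cone. For almost every covariance matrix, in any fixed tensor format with at least two nontrivial modes, we prove that sufficiently weak volatility clustering makes the estimated persistence converge to one, with error $O_p(T^{-3/4})$. The profile likelihood then has a cusp of exact order $2/3$ at the unit root. These results assume tenth moments, bounded conditional densities, and parameter spaces that approach the stationarity boundary. For $2\times2$ Gaussian scalar BEKK data with nonzero expected determinant, we find a sharp threshold. If the ARCH coefficient $\alpha$ is small and $\lambda=\alpha/(1-\alpha-\beta)$ is fixed, the estimated ARCH matrix vanishes and a unit root appears when $\lambda<\sqrt2-1$. The estimated ARCH matrix stays away from zero when $\lambda>\sqrt2-1$.

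## 1 Introduction

Kronecker products make volatility models for matrix and tensor data parsimonious. Yu et al. (2025) impose this structure on the conditional covariance itself. The T-BEKK model of Gong and Jiang (2026) imposes it only on the coefficients of the recursion of Engle and Kroner (1995), so its conditional covariance is not a Kronecker product. One might therefore expect the restriction on the intercept to matter little for the estimated dynamics. We show that it can determine them, and can produce a unit root that is absent from the data.

Existing explanations of spuriously integrated volatility fall into three groups. The first is neglected parameter change (Lamoureux and Lastrapes, 1990; Mikosch and Stărică, 2004; Hillebrand, 2005). The second is frequent sampling: Jensen and Lange (2009) prove that the fitted GARCH(1,1) persistence tends to one when certain continuous-time stochastic volatility models are sampled on finer and finer grids. The third is weak identification when the ARCH coefficient is small (Ma, Nelson and Startz, 2007). Our mechanism is cross-sectional. It operates for one fixed stationary process, and every model with persistence bounded below one loses an amount of log-likelihood proportional to the sample size. To our knowledge, no result of this kind is available for a multivariate GARCH model.

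The relevant geometry is that of separable states in quantum information (Werner, 1989; Peres, 1996; Caves, Fuchs and Rungta, 2001). Song and Hero (2023) apply it to static multiway covariance matrices, which generically are not sums of positive semidefinite Kronecker products. We take this cone from that literature and study its dynamic consequences.

The paper makes three contributions. First, we identify a covariance restriction implied by stationary T-BEKK models. We then prove a distribution-free inequality that links its violation, the bias of the filter, and the distance to a unit root.

Second, we analyze the quasi-maximum likelihood estimator (QMLE) uniformly up to the stationarity boundary, for almost every covariance matrix and under the regularity conditions of Section 3.2. If the conditional covariance has small variance $\nu$, the estimated persistence is asymptotically within $C\nu^{3/2}$ of one. If the clustering is sufficiently weak in a cumulative sense, it converges to one.

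Third, for $2\times2$ Gaussian scalar BEKK data with a small ARCH coefficient, we locate the threshold for this collapse. In this example the true ARCH and GARCH matrices are Kronecker products, and only the intercept is misspecified.

Section 2 describes the restriction, Section 3 treats the QMLE, and Section 4 gives the threshold. Section 5 concludes. The proofs follow in the supplementary material.

*Notation.* We write $|X|$, $\|X\|$ and $\rho(X)$ for the Frobenius norm, spectral norm and spectral radius, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The positive semidefinite order is $\preceq$. For $M\succ0$, let $\|X\|_M=\|M^{-1/2}XM^{-1/2}\|$. For random $X$, let $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Conditional expectation given the observations up to time $t$ is $\mathbb E_t$. Finally, $X_T\asymp_p r_T$ means that $X_T/r_T$ and $r_T/X_T$ are both $O_p(1)$.

## 2 The covariance restriction

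### 2.1 Model specification

Let $x_t=\operatorname{vec}(\mathcal X_t)\in\mathbb R^d$, where $\mathcal X_t$ has fixed format $d_1\times\cdots\times d_m$ with $m\ge2$ and all $d_k\ge2$. Let $\mathcal K$ be the set of real matrices $Q_m\otimes\cdots\otimes Q_1$, with $Q_k$ of size $d_k\times d_k$. Let $\mathcal S$ be the convex cone generated by such products with symmetric positive semidefinite factors. Both sets are closed, $\mathcal K$ is closed under multiplication, and $Q\mathcal SQ^\top\subset\mathcal S$ for $Q\in\mathcal K$.

For $\theta=(\Omega,A,B)\in\mathcal S\times\mathcal K\times\mathcal K$, the T-BEKK filter is
$$H_t=\Omega+Ax_{t-1}x_{t-1}^\top A^\top+BH_{t-1}B^\top. \tag{2.1}$$
Gong and Jiang take $\Omega$ to be a single Kronecker product. Our results cover that choice and also sums of such products. The persistence of the filter is
$$\varrho(\theta)=\rho(A\otimes A+B\otimes B),$$
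which is the spectral radius of the map $\Phi(X)=AXA^\top+BXB^\top$.

**Proposition 2.1.** *Suppose that a stationary process with finite second moments satisfies $\mathbb E_{t-1}x_tx_t^\top=H_t$, with $\varrho(\theta)<1$. Then $\Sigma=\mathbb Ex_tx_t^\top\in\mathcal S$. In particular, $\Sigma$ satisfies*
$$\frac{d(d+1)}2-\prod_{k=1}^m\frac{d_k(d_k+1)}2$$
*independent linear restrictions that do not involve $\theta$.*

For matrix data, the restrictions say that every $2\times2$ minor of $\mathcal X_t$ has mean zero.

### 2.2 Rigid covariance matrices

We need a condition slightly stronger than $\Sigma\notin\mathcal S$. Call $\Sigma\succ0$ **rigid** if there is no singular $Q\in\mathcal K$ with
$$\Sigma-Q\Sigma Q^\top\in\mathcal S .$$
Taking $Q=0$ shows that a rigid matrix lies outside $\mathcal S$.

**Proposition 2.2.** *The rigid matrices form an open subset of the positive definite cone whose complement has Lebesgue measure zero. In the $2\times2$ format, $\Sigma$ is rigid whenever $\mathbb E\det\mathcal X_t\ne0$.*

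### 2.3 Persistence and bias

The following inequality requires no assumption on the data.

**Theorem 2.3.** *For every $\theta\in\mathcal S\times\mathcal K\times\mathcal K$ and every $M\succ0$,*
$$|1-\varrho(\theta)|\,\inf_{S\in\mathcal S}\|M-S\|_M\le 8d^2\log(8d^2)\,\|M-\Omega-\Phi(M)\|_M .$$

To interpret it, run a filter with $\rho(B)<1$ on stationary data with second moment $\Sigma$, and let $M=\mathbb EH_t$. Then $M-\Omega-\Phi(M)=A(\Sigma-M)A^\top$. If $\Sigma\notin\mathcal S$, an unbiased filter therefore has $\varrho=1$, and a nearly unbiased one is nearly integrated.

**Remark 2.4.** In the $2\times2$ format, put $\tau(X)=X_{14}-X_{23}$ for symmetric $X$, so that $\tau(x_tx_t^\top)=\det\mathcal X_t$. Put $\chi(Q)=\det Q_1\det Q_2$. Then
$$\tau=0\text{ on }\mathcal S,\qquad \tau(QXQ^\top)=\chi(Q)\tau(X),\qquad \det Q=\chi(Q)^2. \tag{2.2}$$
Hence $\tau(M)=\chi(A)\tau(\Sigma)/\{1-\chi(B)\}$. For the rounded currency estimates of Gong and Jiang, this factor is about $0.71$. On average, their filter retains about 71% of any gap between the yen–Canadian dollar covariance and the franc–Australian dollar covariance. We have not examined those data and do not claim that their estimated persistence is spurious.

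## 3 QMLE and asymptotic theory

### 3.1 Gaussian quasi-maximum likelihood estimation

As in Gong and Jiang (2026), let $\widetilde H_t(\theta)$ solve (2.1) from $x_0=0$ and $\widetilde H_0=I$. Define
$$\widetilde L_T(\theta)=\frac1T\sum_{t=1}^T\{\log\det\widetilde H_t+x_t^\top\widetilde H_t^{-1}x_t\}.$$
Let $\hat\theta=(\hat\Omega,\hat A,\hat B)$ minimize $\widetilde L_T$ over $\Theta_T$, and put $\hat\varrho=\varrho(\hat\theta)$. Let $\Delta_T(\theta)$ be $\widetilde L_T(\theta)$ minus the same criterion evaluated at the constant covariance $\Sigma$. We measure the distance from a degenerate integrated filter by
$$J_T(\theta)=\frac1T\sum_{t=1}^T|\widetilde H_t-\Sigma|^2+\|A\|^2+|1-\varrho(\theta)|^{2/3}.$$

### 3.2 Regularity conditions

Write $z_t=\Sigma^{-1/2}x_t$, $u_t=z_tz_t^\top-I$, and $v_t=\mathbb E_{t-1}u_t$.

**Assumption 3.1.** The process $\{x_t\}$ is strictly stationary and ergodic, $\mathbb E|x_t|^{10}<\infty$, and $\Sigma=\mathbb Ex_tx_t^\top$ is rigid. For some constant $K$:

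(i) $\|\mathbb E_0u_j\|_5\to0$ geometrically, and $\sum_{j\ge0}\|\mathbb E_0u_j-\mathbb E_{-1}u_j\|_5\le K$;

(ii) given the past, $w^\top z_t$ has a density bounded by $K$ for every unit vector $w$.

**Assumption 3.2.** The set $\Theta_T\subset\mathcal S\times\mathcal K\times\mathcal K$ is compact and nonrandom. For some fixed $\kappa\ge1$, its elements satisfy
$$\Omega\succeq T^{-\kappa}I,\qquad \|\Omega\|,\|A\|,\|B\|\le T^\kappa,\qquad \rho(B)\le1.$$
It contains the scalar filters
$$\theta(\delta,\epsilon)=\big(\delta I,\ \sqrt\epsilon\,I,\ \sqrt{1-\epsilon-\delta}\,I\big),\qquad T^{-1}\le\delta\le\epsilon\le1/4.$$

Assumption 3.1 does not require the data to follow a BEKK model. Assumption 3.2 lets the numerical bounds on the parameters relax with $T$, unlike the fixed compact space of Gong and Jiang. The constraint $\varrho<1$ may be imposed or omitted.

We use two measures of volatility clustering:
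$$\nu=\mathbb E|v_t|^2,\qquad g=\sum_{j\ge1}|\Gamma_j|,\qquad\text{where }\ \Gamma_j=\mathbb E\{\operatorname{vec}(u_0)\operatorname{vec}(u_j)^\top\}.$$
In the next two theorems, $c,C,\nu_0,\eta$ are positive constants depending only on $\Sigma$, $K$ and the format.

### 3.3 Spurious integration

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, if $\nu\le\nu_0$, then $J_T(\hat\theta)\le C\nu+o_p(1)$. In particular,*
$$|1-\hat\varrho|\le C\nu^{3/2}+o_p(1).$$

Thus less variable volatility forces the fitted model closer to integration. Below a positive level of clustering, the gap closes completely.

**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.2 hold, $g\le\eta$, and $\mathbb E_{t-1}x_tx_t^\top\succeq(1-\eta)\Sigma$ almost surely.*

*(i) Uniformly over $\theta\in\Theta_T$,*
$$\Delta_T(\theta)\ge c\min\{1,J_T(\theta)\}-O_p(T^{-1/2}).$$

*(ii) The QMLE satisfies*
$$|1-\hat\varrho|=O_p(T^{-3/4}),\qquad \|\hat A\|\asymp_pT^{-1/4}.$$

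*(iii) If $\delta_T\le1/8$ and $T^{3/4}\delta_T\to\infty$, then*
$$\min_{\theta\in\Theta_T:\ \varrho(\theta)\le1-\delta_T}\widetilde L_T(\theta)-\widetilde L_T(\hat\theta)\asymp_p\delta_T^{2/3}.$$

The filter can reproduce $\Sigma$ only by averaging a long history of outer products, so the ARCH term takes over the role of the intercept. For $\theta(\delta,\epsilon)$, the averaging noise costs order $\epsilon$, and the squared bias costs order $(\delta/\epsilon)^2$. These balance at $\epsilon=\delta^{2/3}$. The theorem shows that no choice of Kronecker matrices improves on this order.

Part (iii) distinguishes the result from weak identification. Excluding a fixed neighborhood of the unit root costs order $T$ in total log-likelihood. The lower bound on $\|\hat A\|$ in part (ii) uses the initialization $\widetilde H_0=I$. We do not claim that the rate $T^{-3/4}$ is exact.

## 4 Scalar BEKK data: a sharp threshold

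Suppose now that $x_t$ is conditionally $N(0,V_t)$, with
$$V_t=(1-\alpha-\beta)\Sigma+\alpha x_{t-1}x_{t-1}^\top+\beta V_{t-1},\qquad \alpha>0,\quad\beta\ge0,\quad\alpha+\beta<1. \tag{4.1}$$
This recursion has a strictly stationary ergodic solution with finite second moments (Boussama, Fuchs and Stelzer, 2011, Theorem 2.4). Its true persistence is $\alpha+\beta$. Put
$$\lambda=\frac{\alpha}{1-\alpha-\beta}.$$

**Corollary 4.1.** *Let the data follow (4.1) with rigid $\Sigma$, and let Assumption 3.2 hold.*

*(i) There is $\lambda_0(\Sigma)>0$ such that all conclusions of Theorem 3.4 hold when $\lambda\le\lambda_0$.*

*(ii) For each fixed $\lambda>0$ and all sufficiently small $\alpha$,*
$$\frac{|1-\hat\varrho|}{1-\alpha-\beta}\le C(\Sigma,\lambda)\sqrt\alpha+o_p(1).$$

Part (i) includes ARCH(1) data whose true persistence is close to zero. Part (ii) shows that, for any $\lambda$, the distance to integration is understated by an arbitrarily large factor as $\alpha$ decreases. In the $2\times2$ format, used in the simulations and the currency application of Gong and Jiang, the threshold is explicit.

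**Theorem 4.2.** *Let $2\times2$ data follow (4.1) with $\mathbb E\det\mathcal X_t\ne0$, and let Assumption 3.2 hold. Fix $\lambda>0$ with $\lambda\ne\sqrt2-1$. There is $\alpha_0(\Sigma,\lambda)>0$ such that the following statements hold for $0<\alpha<\alpha_0$.*

*(i) If $\lambda<\sqrt2-1$, then $\hat A\to0$ and $\hat\varrho\to1$ in probability.*

*(ii) If $\lambda>\sqrt2-1$, then $\|\hat A\|$ exceeds a positive constant with probability tending to one.*

The threshold does not depend on $\Sigma$, although $\alpha_0$ does. As $\alpha\to0$, it is the point at which the autocorrelations of $x_tx_t^\top$ at positive lags sum to $1/2$. The same value underlies the observation of Cox (1961) that exponential smoothing of an AR(1) series degenerates when the coefficient is at most $1/3$. Here exponential smoothing is not imposed on the model. It arises from the Kronecker restriction.

## 5 Conclusion

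A Kronecker intercept can create integrated volatility from stationary, short-memory data. Adding further positive semidefinite Kronecker terms to the intercept does not remove the effect, since all our results allow $\Omega\in\mathcal S$. The linear restrictions in Proposition 2.1 can be checked without fitting the model, and should be examined before its persistence is interpreted.

Two questions remain open: the exact rate of $\hat\varrho$, and the sharp threshold in larger formats.

## Supplementary Material

### S.1 Proofs for Section 2

**Proof of Proposition 2.1.** Taking expectations gives $\Sigma=\Omega+\Phi(\Sigma)$, so $\Sigma=\sum_{j\ge0}\Phi^j(\Omega)\in\mathcal S$. The span of $\mathcal S$ is the tensor product of the spaces of symmetric $d_k\times d_k$ matrices, which gives the count. ∎

**Proof of Proposition 2.2.** The inequality $Q\Sigma Q^\top\preceq\Sigma$ bounds $Q$ locally uniformly in $\Sigma$. Passing to subsequences shows that the nonrigid matrices form a relatively closed set.

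Let $Q$ witness that $\Sigma$ is not rigid. Telescoping gives $\Sigma-Q^n\Sigma (Q^n)^\top\in\mathcal S$ for all $n\ge1$. The closure of $\{Q^n\}$ is a compact semigroup of singular matrices in $\mathcal K$, so it contains an idempotent $P$. Then $\Sigma-P\Sigma P^\top\in\mathcal S$. The matrix $\Sigma^{-1/2}P\Sigma^{1/2}$ is an idempotent contraction, hence an orthogonal projector. Therefore
$$P\Sigma(I-P)^\top=0. \tag{S.1}$$

If $P=0$, then $\Sigma\in\mathcal S$. Otherwise, rescale the factors $P_k$ to be idempotent, with ranks $r_k$, and put $r=\prod_kr_k$. If at most one $r_k$ exceeds one, every vector in the range of $P$ is a product vector. Then $P\Sigma P^\top\in\mathcal S$, and again $\Sigma$ lies in the null set $\mathcal S$. These are the only cases in the $2\times2$ format, so (2.2) proves the last assertion.

In the remaining case, $r/r_k\ge2$ for every $k$. For given ranks, the factors range over a manifold of dimension $2\sum_kr_k(d_k-r_k)>0$. For each $P$, equation (S.1) imposes
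$$r(d-r)\ge\sum_k(r/r_k)^2r_k(d_k-r_k)\ge4\sum_kr_k(d_k-r_k)$$
independent linear conditions on $\Sigma$. The solutions thus lie in smooth images of finitely many manifolds of dimension less than $d(d+1)/2$. ∎

**Proof of Theorem 2.3.** Put $R=M-\Omega-\Phi(M)$, $s=\|R\|_M$, and $N=d^2$. The operator norm of $\Phi$ induced by $\|\cdot\|_M$ equals $\|\Phi(M)\|_M$, which is at most $1+s$. The infimum in the theorem is at most one. This settles the case $\varrho\ge1$.

If $\varrho<1$, let $n=\lceil\log(8N)/(1-\varrho)\rceil$. It suffices to bound the infimum by $4nNs$, and we may assume $nNs<1/4$. Then $\|\Phi^j\|\le2$ for $j\le nN$, and $\rho(\Phi^n)\le1/(8N)$. The Cayley–Hamilton theorem for $\Phi^n$ gives
$$\|\Phi^{nN}\|\le2\{(1+1/(8N))^N-1\}<1/2 .$$
Hence $\sum_j\|\Phi^j\|\le4nN$. Finally, $M=\sum_j\Phi^j(\Omega)+\sum_j\Phi^j(R)$, and the first sum belongs to $\mathcal S$. ∎

### S.2 Auxiliary lemmas

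From now on we use whitened coordinates. Covariance matrices and $\mathcal S$ are transformed by $X\mapsto\Sigma^{-1/2}X\Sigma^{-1/2}$, and $A$, $B$, $\mathcal K$ by $Q\mapsto\Sigma^{-1/2}Q\Sigma^{1/2}$. This preserves $\varrho$, $\Delta_T$ and Theorem 2.3, and changes $J_T$ by bounded factors.

Write $H_t$ for the initialized filter and $F_t=H_t-I$. The vectorizations of $F_t,u_t,v_t$ are $\mathbf f_t,\mathbf u_t,\mathbf v_t$. Both $\operatorname{ave}$ and a bar denote the average over $1\le t\le T$. Put
$$a=\|A\|^2,\qquad q=\operatorname{ave}|F_t|^2,\qquad e=\operatorname{ave}\min(1,|F_t|^2),\qquad J=q+a+|1-\varrho|^{2/3},$$
$$U=\operatorname{ave}\mathbf f_t\mathbf u_t^\top,\qquad Y=\operatorname{ave}\mathbf f_t\mathbf v_t^\top .$$
Constants depend only on $\Sigma$, $K$ and the format. All $O_p$ and $o_p$ terms are uniform in $\theta$, and $T$ is taken large.

With $\mathcal A=A\otimes A$, $\mathcal B=B\otimes B$ and $\mathbf r=\operatorname{vec}(\Omega+AA^\top+BB^\top-I)$, we have, for $t\ge1$,
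$$\mathbf f_{t+1}=\mathcal B\mathbf f_t+\mathbf r+\mathcal A\mathbf u_t, \tag{S.2}$$
$$H_{t+j}=\sum_{i=0}^{j-1}B^i\big(\Omega+Az_{t+j-1-i}z_{t+j-1-i}^\top A^\top\big)(B^i)^\top+B^jH_t(B^j)^\top. \tag{S.3}$$
Equation (S.3) also holds for $t=0$, with the $z_0$ term omitted and $H_0=\Sigma^{-1}\in\mathcal S$.

By rigidity and compactness, there is $\gamma\in(0,1)$ such that, in Frobenius distance,
$$Q\in\mathcal K,\quad \operatorname{dist}(I-QQ^\top,\mathcal S)\le\gamma\quad\Longrightarrow\quad\sigma_{\min}(Q)\ge\gamma. \tag{S.4}$$
In particular, $\operatorname{dist}(I,\mathcal S)>\gamma$.

Expand $u_t=\sum_{j\ge0}(\mathbb E_{t-j}-\mathbb E_{t-j-1})u_t$ and apply the Burkholder and Doob inequalities for each $j$. For nonrandom matrices $\mathcal C_t$, this gives
$$\Big\|\max_{k\le n}\Big|\sum_{t\le k}\mathcal C_t\mathbf u_t\Big|\Big\|_5\le C\Big(\sum_{t\le n}\|\mathcal C_t\|^2\Big)^{1/2}. \tag{S.5}$$
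Using the two-sided stationary sequence, define
$$W_t=\sup_{n\ge0}\sum_{j=1}^n(|z_{t-j}|^2-2d),\qquad \xi_T=|\bar u|+\frac{1+W_{T+1}}{\sqrt T}.$$
A dyadic decomposition and (S.5) give $P(W_t>s)\le C\sum_{k\ge0}2^{5k/2}(s+2^k)^{-5}\le Cs^{-5/2}$. Hence $\mathbb EW_t^{9/4}\le C$ and $\xi_T=O_p(T^{-1/2})$.

Let $\mathcal E_T$ be the event on which:

- $\xi_T\le1$ and $\operatorname{ave}(|z_t|^4+W_t^{9/4})\le C$;
- $\sum_{t\le T/2}z_tz_t^\top\succeq(T/4)I$;
- the sample variance of $w^\top u_tw$ is at least $c$ for every unit vector $w$.

The ergodic theorem and Assumption 3.1(ii) give $P(\mathcal E_T)\to1$.

Call $\theta$ **stable** if $\|\Omega\|+\|A\|+\max_{j\le T+1}\|B^j\|\le C_1$, where $C_1$ is a sufficiently large constant.

**Lemma S.1.** *There is $e_0>0$ such that, on $\mathcal E_T$, every $\theta$ with $e\le e_0$ is stable, has $q\le C$, and satisfies*
$$\|H_t\|\le C(1+aW_t)\quad(1\le t\le T+1), \tag{S.6}$$
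$$|1-\varrho|\le C\{a(\sqrt q+\xi_T)+\xi_T^2\}, \tag{S.7}$$
$$J\le C(e+|U|+\xi_T). \tag{S.8}$$

*Proof. Step 1: stability.* The set $\mathcal T=\{t\le T:|F_t|\le1/2\}$ omits at most $4eT$ indices. For each $j\le T/2$, there is thus a $t$ with $t,t+j\in\mathcal T$. Then (S.3) gives $\|B^j\|^2\le3$, so $\|B^j\|\le C$ for all $j\le T+1$.

Let $n=\lfloor T/2\rfloor$. Choosing $t\in\mathcal T$ with $t\ge n$ gives $\sum_{j<n}B^j\Omega (B^j)^\top\preceq2I$. Also,
$$2dT\ge\sum_{t\in\mathcal T}\operatorname{tr}H_t\ge\sum_{j=1}^n\ \sum_{s\le n:\,s+j\in\mathcal T}|B^{j-1}Az_s|^2\ge\frac T8\sum_{j=1}^n|B^{j-1}A|^2.$$
The last step holds because the omitted indices contribute at most $CT\sqrt e$ to $\sum_s|z_s|^2$. The bound on $B^j$ extends both sums to $T+1$ terms at the cost of a constant factor. In particular, $\theta$ is stable.

The weights $p_j=\max_{j\le i\le T}\|B^{i-1}A\|^2$ are nonincreasing and at most $C\|B^{j-1}A\|^2$. Summation by parts gives
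$$\sum_{j<t}p_j|z_{t-j}|^2\le2d\sum_jp_j+p_1W_t,$$
which proves (S.6). At most $eT$ indices have $|F_t|>1$. Hölder's inequality and $a\le C$ therefore give
$$q\le Ce+Cae^{1/9}. \tag{S.9}$$

*Step 2: the filter forgets slowly.* Let $1\le j\le\min(c_1/a,T/2)$, where $c_1$ is a small constant. If $e_0$ is small, Markov's inequality provides $t\le T-j$ such that
$$|F_t|+|F_{t+j}|\le c_1,\qquad\sum_{s=t}^{t+j-1}|z_s|^2\le Cj .$$
By (S.3), $\operatorname{dist}(I-B^j(B^j)^\top,\mathcal S)\le C(c_1+aj)\le\gamma$. Hence (S.4) gives $\sigma_{\min}(B^j)\ge\gamma$.

*Step 3: slow forgetting creates noise.* Let $\mathbf Q$ and $\hat\Gamma$ be the centered sample covariance matrices of $\mathbf f_t$ and $\mathbf u_t$. Taking sample covariances in (S.2), and bounding the end terms by (S.6), yields
$$\mathbf Q-\mathcal B\mathbf Q\mathcal B^\top=\mathcal A\hat\Gamma\mathcal A^\top+\mathbf R,\qquad|\mathbf R|\le Ca(|U|+\xi_T)+C\xi_T^2 .$$
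Suppose $a>\xi_T$. Then $n=\lceil c_1/a\rceil\le T/2$. For $j<n$, evaluate at the leading singular vectors of $B^jA$ and use Step 2 to obtain
$$\operatorname{ave}|B^jA(u_t-\bar u)(B^jA)^\top|^2\ge c\|B^jA\|^4\ge ca^2 .$$
Iterating the covariance identity $n$ times and taking traces gives $q\ge\operatorname{tr}\mathbf Q\ge n(ca^2-C|\mathbf R|)$. Therefore
$$a\le C(q+|U|+\xi_T).$$
This also holds when $a\le\xi_T$. Together with (S.9), for small $e_0$, it gives $q+a\le C(e+|U|+\xi_T)$.

*Step 4: persistence.* Averaging the recursion gives
$$\bar H-\Omega-\Phi(\bar H)=A(\bar u-\bar F)A^\top+(H_1-H_{T+1})/T. \tag{S.10}$$
By (S.9), $|\bar F|\le\sqrt q\le\gamma/2$ for small $e_0$, so $\operatorname{dist}(\bar H,\mathcal S)\ge\gamma/2$. Theorem 2.3 with $M=\bar H$ gives (S.7). Its right side is at most $C(a+q+\xi_T)^{3/2}$, and (S.8) follows. ∎

We next control the likelihood, including filters that are nearly singular. Put $D(H)=\log\det H+\operatorname{tr}H^{-1}-d$, so that
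$$\Delta_T=\operatorname{ave}\{D(H_t)+\langle H_t^{-1}-I,u_t\rangle\}.$$
For a constant $h_0\le1/2$ chosen below, let $\check H_t$ be $H_t$ with each eigenvalue $h$ replaced by $\max(h,h_0)$. Put $G_t=\check H_t^{-1}-I$. Inspection of the eigenvalues gives
$$D(\check H_t)\ge c_*\min(1,|F_t|^2),\qquad|G_t|\le C\min(1,|F_t|),\qquad0\preceq G_t+F_t\preceq C|F_t|^2I, \tag{S.11}$$
where $c_*$ does not depend on $h_0$.

**Lemma S.2.** *Uniformly over $\Theta_T$,*
$$\Delta_T\ge\operatorname{ave}\Big\{D(\check H_t)-\frac{c_*}2\min(1,|F_t|^3)+\langle G_t,v_t\rangle\Big\}-o_p(1)e-O_p(T^{-1/2}), \tag{S.12}$$
$$|U-Y|\le o_p(1)q+O_p(T^{-1/2}). \tag{S.13}$$
*Uniformly over the stable elements of $\Theta_T$,*
$$|U|\le\{Cg+o_p(1)\}a+o_p(1)q+O_p(T^{-1/2}). \tag{S.14}$$

*Proof. Step 1: a uniform martingale bound.* Schur triangularization and Assumption 3.2 bound $\|B^j\|$, for $j\le T+1$, by a fixed power of $T$. Also $H_t\succeq cT^{-\kappa}I$. The event $\max_{t\le T}(|z_t|+|v_t|)\le T$ has probability tending to one. On it, all sample quantities in the lemma are Lipschitz in $\theta$ with constants polynomial in $T$. It therefore suffices to prove each bound on a net of polynomial cardinality, chosen inside the relevant parameter set.

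Let $\zeta_t(\theta)$ be martingale differences with $|\zeta_t|\le b_t\mu_t$. Here $b_t(\theta)$ is predictable, and $\mu_t\in L^5$ is stationary and free of $\theta$. Since $e^{x-x^2/2}\le1+x+x^2/2$,
$$\mathbb E\exp\Big\{s\sum_t\zeta_t-\frac{s^2}2\sum_t(\zeta_t^2+\mathbb E_{t-1}\zeta_t^2)\Big\}\le1,$$
as in Bercu and Touati (2008). Take $s=\pm T^{-1/2}\log T$ and use $\max_t(\mu_t^2+\mathbb E_{t-1}\mu_t^2)=O_p(T^{2/5})$. A union bound over the net gives
$$|\operatorname{ave}\zeta_t|\le o_p(1)\operatorname{ave}b_t^2+O_p(T^{-1/2}). \tag{S.15}$$
Applied to the entries of $\mathbf f_t(\mathbf u_t-\mathbf v_t)^\top$, this proves (S.13).

*Step 2: small eigenvalues.* Let $h_{ti}$ be the eigenvalues of $H_t$, and let $y_{ti}$ be the coordinates of $z_t$ in a predictable eigenbasis. For $h<h_0$,
$$\log h+y^2/h\ge\log h_0+y^2/h_0-\log_+(h_0/y^2).$$
Replacing $H_t$ by $\check H_t$ therefore costs at most $\sum_iZ_{ti}$, where $Z_{ti}=1\{h_{ti}<h_0\}\log_+(h_0/y_{ti}^2)$. Assumption 3.1(ii) gives
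$$\mathbb E_{t-1}e^{Z_{ti}/4}\le1+4K\sqrt{h_0}\,1\{h_{ti}<h_0\}.$$
The associated supermartingale and a union bound yield
$$\sum_tZ_{ti}\le16K\sqrt{h_0}\sum_t1\{h_{ti}<h_0\}+O_p(\log T).$$
Each indicator is at most $8\min(1,|F_t|^3)$. Choose $h_0$ with $128dK\sqrt{h_0}\le c_*/2$, and apply (S.15) to $\langle G_t,u_t-v_t\rangle$. This proves (S.12).

*Step 3: the cross moment.* We adapt the martingale–coboundary decomposition of Gordin (1969) to the filter. For a coordinate $y_t$ of $\mathbf u_t$, put $\mathcal Z_{T+1}=0$ and
$$\mathcal Z_t=\sum_{i=0}^{T-t}(\mathbb E_{t-1}y_{t+i})\mathcal B^i,\qquad\mathcal M_t=\sum_{i=0}^{T-t}(\mathbb E_ty_{t+i}-\mathbb E_{t-1}y_{t+i})\mathcal B^i .$$
Then $y_tI+\mathcal Z_{t+1}\mathcal B=\mathcal Z_t+\mathcal M_t$. By (S.2) and telescoping,
$$\sum_ty_t\mathbf f_t=\sum_t\mathcal M_t\mathbf f_t+\mathcal Z_1\mathbf f_1+\sum_t\mathcal Z_{t+1}\mathbf r+\sum_t\mathcal Z_{t+1}\mathcal A\mathbf u_t .$$
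For stable $\theta$, the first term is covered by (S.15) with $\mu_t=\sum_{i\ge0}|(\mathbb E_t-\mathbb E_{t-1})u_{t+i}|$. The second is $O_p(1)$.

The third has norm at most $C\sum_{i\ge1}|\sum_{t\le T-i}\mathbb E_ty_{t+i}|$. This is $O_p(\sqrt T)$, because the $i$th summand has $L^2$ norm at most $\sqrt T\sum_{j\ge i}\|(\mathbb E_0-\mathbb E_{-1})u_j\|_2$, which decays geometrically in $i$.

The fourth has norm at most $Ca\sum_{i\ge1}|\sum_{t\le T-i}\mathbf u_t\mathbb E_ty_{t+i}|$. By the $L^1$ ergodic theorem and dominated convergence, the sum divided by $T$ converges to $\sum_{i\ge1}|\mathbb E\mathbf u_0y_i|\le g$. This proves (S.14). ∎

**Lemma S.3.** *For any sequence $\epsilon=\epsilon_T\in[T^{-1/2},1/4]$, we have $\Delta_T\{\theta(\epsilon^{3/2},\epsilon)\}\le O_p(\epsilon)$. In particular, $\Delta_T(\hat\theta)\le O_p(T^{-1/2})$.*

*Proof.* Put $\delta=\epsilon^{3/2}$, $b=1-\epsilon-\delta$, and $k_t=b^t+(1-b^t)\delta/(\epsilon+\delta)$. Then
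$$H_t=k_t\Sigma^{-1}+\epsilon\sum_{j=1}^{t-1}b^{j-1}z_{t-j}z_{t-j}^\top,\qquad\mathbb EH_t=k_t\Sigma^{-1}+(1-k_t-\epsilon b^{t-1})I .$$
Thus $H_t\succeq c\sqrt\epsilon I$ and $\mathbb EH_t\succeq cI$. With $N_t=H_t-\mathbb EH_t$, (S.5) gives $\|N_t\|_5\le C\sqrt\epsilon$ and $\|F_t\|_5\le C(\sqrt\epsilon+b^t)$.

Apply to each eigenvalue the inequality
$$\log h+y^2(1/h-1)\le-(h-1)(y^2-1)+y^2(h-1)^2/h .$$
An eigenvalue below half the lower bound on $\mathbb EH_t$ forces $|N_t|\ge c$. Hence
$$\Delta_T\le-\operatorname{tr}U+C\operatorname{ave}|z_t|^2\big(|F_t|^2+\epsilon^{-1/2}|N_t|^3\big).$$
By Hölder's inequality, the last average and $q$ both have expectation at most $C\{\epsilon+1/(T\epsilon)\}\le C\epsilon$. The filter is stable and $g\le K^2$, so (S.14) gives $|U|=O_p(\epsilon)$. ∎

### S.3 Proofs for Section 3

Put $\hat\nu=\operatorname{ave}|v_t|^2=\nu+o_p(1)$. By (S.11) and (S.12), uniformly over $\Theta_T$,
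$$\Delta_T\ge ce+\operatorname{ave}\langle G_t,v_t\rangle-O_p(T^{-1/2})\ge ce-C\sqrt{e\hat\nu}-O_p(T^{-1/2}). \tag{S.16}$$

**Proof of Theorem 3.3.** At $\hat\theta$, Lemma S.3 and (S.16) give $e\le C\nu+o_p(1)$. For small $\nu_0$, Lemma S.1 thus applies with probability tending to one. By (S.13) and the Cauchy–Schwarz inequality, $|U|\le\sqrt{q\hat\nu}+o_p(1)$. Then (S.8) gives $J\le C\nu+C\sqrt{J\hat\nu}+o_p(1)$, which proves the claim. ∎

**Proof of Theorem 3.4.** (i) Since $v_t\succeq-\eta I$ and $\mathbb Ev_t=0$, we have $\mathbb E|v_t|\le2d\eta$. Interpolation with $\|v_t\|_5\le K$ gives $\nu\le C\eta^{3/4}$. For small $\eta$, (S.16) therefore proves the claim on $\{e>e_0\}$.

On $\{e\le e_0\}$, Lemmas S.1 and S.2 give
$$|U|+|Y|\le\{C\eta+o_p(1)\}J+O_p(T^{-1/2}).$$
For small $\eta$, (S.8) then implies $J\le Ce+O_p(T^{-1/2})$. By the last part of (S.11),
$$\operatorname{ave}\langle G_t,v_t\rangle=\operatorname{ave}\langle G_t+F_t,v_t\rangle-\operatorname{tr}Y\ge-C\eta q-C|Y| .$$
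Substituting these bounds into the first inequality of (S.16), and reducing $\eta$ if necessary, gives $\Delta_T\ge cJ-O_p(T^{-1/2})$.

(ii) Part (i) and Lemma S.3 give $J(\hat\theta)=O_p(T^{-1/2})$, which proves both upper bounds. For the lower bound, (S.3) shows that $H_t$ minus its ARCH terms lies in $\mathcal S$. Let $\mu^*=\sup_nn^{-1}\sum_{s\le n}|z_s|^2$, which is finite almost surely. For stable $\theta$,
$$|F_t|\ge\gamma-Ca\mu^*t .$$
Hence $Tq\ge c\min\{T,\lfloor c/(a\mu^*)\rfloor\}$. At $\hat\theta$ we have $Tq=O_p(\sqrt T)$, so $1/a=O_p(\sqrt T)$.

(iii) Part (i) and Lemma S.3 give $|\Delta_T(\hat\theta)|=O_p(T^{-1/2})=o_p(\delta_T^{2/3})$. The lower bound now follows from (i). The upper bound follows from Lemma S.3 with $\epsilon=\delta_T^{2/3}$, because that filter has persistence $1-\delta_T$. ∎

### S.4 Proofs for Section 4

**Proof of Corollary 4.1.** Put $\phi=\alpha+\beta$ and $\Xi_t=u_t-v_t$. Then
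$$v_{t+1}=\phi v_t+\alpha\Xi_t,\qquad u_t=\Xi_t+\alpha\sum_{j\ge1}\phi^{j-1}\Xi_{t-j},\qquad I+v_t\succeq(1+\lambda)^{-1}I. \tag{S.17}$$
Let $n_t$ be the $L^5$ norm of $v_t$ conditional on $v_0$. Conditional normality and Burkholder's inequality give
$$n_t\le\phi^t|v_0|+C\alpha\Big\{\sum_{s=0}^{t-1}\phi^{2(t-1-s)}(1+n_s)^2\Big\}^{1/2}.$$
Here $C$ depends only on $d$, and $\alpha^2/(1-\phi^2)\le\alpha\lambda$. If $\alpha\lambda$ is small, $n_t$ is therefore bounded and $\limsup n_t\le C\sqrt{\alpha\lambda}$. Stationarity and truncation give $\|v_t\|_5\le C\sqrt{\alpha\lambda}$, and hence $\|\Xi_t\|_5\le C$.

By (S.17), Assumption 3.1 holds with $K=C(1+\lambda)$. Moreover, $\nu\le C\alpha\lambda$ and $g\le C\lambda(1+\lambda)$. Since $\alpha\le\lambda$, part (i) follows from Theorem 3.4. Part (ii) follows from Theorem 3.3 and $1-\phi=\alpha/\lambda$. ∎

For Theorem 4.2 we need to know that every nearly unbiased filter with small ARCH matrix is, up to rotations, an exponential smoother.

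**Lemma S.4.** *In the $2\times2$ format with $\mathbb E\det\mathcal X_t\neq0$, consider a sequence satisfying*
$$M=\Omega+AA^\top+BMB^\top+R,\qquad M\to I,\qquad0<a\to0,\qquad R=o(a).$$
*Put $\tilde A=M^{-1/2}A$ and $\tilde B=M^{-1/2}BM^{1/2}$. Then*
$$\tilde A\tilde A^\top=aI+o(a),\qquad\tilde B\tilde B^\top=(1-a)I+o(a).$$

*Proof.* Transport $\tau$ and $\chi$ to whitened coordinates, where $\tau(I)\ne0$. By (2.2), $|\chi(A)|=(\det A)^{1/2}\le a$. Applying $\tau$ to the equation gives $1-\chi(B)=\chi(A)+o(a)$.

The arithmetic–geometric mean inequality gives $|\tilde B|^2\ge4\chi(B)$. With $\tilde\Omega=M^{-1/2}\Omega M^{-1/2}$, take traces in
$$I=\tilde\Omega+\tilde A\tilde A^\top+\tilde B\tilde B^\top+o(a).$$
This yields $\operatorname{tr}\tilde\Omega+|A|^2\le4(\det A)^{1/2}+o(a)$. The same mean inequality gives $|A|^2\ge4(\det A)^{1/2}$. Hence $\tilde\Omega=o(a)$, and equality holds asymptotically for $A/\sqrt a$. All its singular values therefore tend to one, and both conclusions follow. ∎

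**Proof of Theorem 4.2.** Constants may now depend on $\lambda$, but not on $\alpha$. Let $\Gamma_\Xi$ be the covariance matrix of $\operatorname{vec}\Xi_t$, and put $\sigma^2=\operatorname{tr}\Gamma_\Xi$. By (S.17), for $j\ge1$,
$$\Gamma_j=\psi\phi^{j-1}\Gamma_\Xi,\qquad\psi=\alpha+\frac{\alpha^2\phi}{1-\phi^2}.$$
As $\alpha\to0$, we have $\phi\to1$, $\sigma^2\to20$, $\psi\to0$, and
$$\frac{\psi}{1-\phi}\to\lambda+\frac{\lambda^2}2. \tag{S.18}$$

*Step 1: a population bound.* In this step, $H_t$ is the stationary filter for a parameter with $\rho(B)<1$. Put $M=\mathbb EH_t$, $N_t=H_t-M$, and
$$\underline\Delta(\theta)=\mathbb E\{\tfrac12|F_t|^2-\langle F_t,v_t\rangle-C|F_t|^3-C|F_t|^2|v_t|\}.$$
Suppose $a>0$ and $\mathbb E|F_t|^2+a\le C\alpha$. The $o(\cdot)$ terms below are uniform over such $\theta$ as $\alpha\to0$.

Lemma S.4 applies with $R=0$. It gives $\|B^jA\|^2\le Ca(1-a/2)^j$, so $\|N_t\|_5\le C\sqrt a$ by (S.5). Let $\mathbf n_t=\operatorname{vec}(M^{-1/2}N_tM^{-1/2})$, $\tilde{\mathcal A}=\tilde A\otimes\tilde A$, and $\tilde{\mathcal B}=\tilde B\otimes\tilde B$. Then
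$$\mathbf n_{t+1}=\tilde{\mathcal B}\mathbf n_t+\tilde{\mathcal A}\mathbf u_t,\qquad\mathbb E\mathbf n_t\mathbf u_t^\top=\psi\Lambda\Gamma_\Xi^{1/2}=O(a),\qquad\Lambda=\sum_{j\ge0}\phi^j\tilde{\mathcal B}^j\tilde{\mathcal A}\Gamma_\Xi^{1/2}.$$
The last two terms of $\underline\Delta$ are $o(|M-I|^2+a)$, and $\mathbb E|F_t|^2=|M-I|^2+\mathbb E|N_t|^2$. Consequently,
$$\underline\Delta\ge\tfrac12\mathbb E|\mathbf n_t|^2-\psi\sigma|\Lambda|-o(a). \tag{S.19}$$

Take squared norms in $\Lambda=\phi\tilde{\mathcal B}\Lambda+\tilde{\mathcal A}\Gamma_\Xi^{1/2}$. Since $\|\tilde{\mathcal B}\|\le1$,
$$\langle\tilde{\mathcal B}\Lambda,\tilde{\mathcal A}\Gamma_\Xi^{1/2}\rangle\ge(1-\phi)|\Lambda|^2-Ca^2 .$$
Stationarity of $\mathbf n_t$ gives
$$\mathbb E|\mathbf n_t|^2-\mathbb E|\tilde{\mathcal B}\mathbf n_t|^2=\mathbb E|\tilde{\mathcal A}\mathbf u_t|^2+2\psi\langle\tilde{\mathcal B}\Lambda,\tilde{\mathcal A}\Gamma_\Xi^{1/2}\rangle .$$
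By Lemma S.4, it follows that
$$2a\,\mathbb E|\mathbf n_t|^2\ge a^2\sigma^2+2\psi(1-\phi)|\Lambda|^2-o(a^2).$$
Insert this into (S.19), minimize over $|\Lambda|$, and use (S.18):
$$\underline\Delta(\theta)\ge a\sigma^2\Big\{\frac14-\frac\psi{2(1-\phi)}\Big\}-o(a)=\frac{a\sigma^2}4\{2-(1+\lambda)^2\}-o(a). \tag{S.20}$$

*Step 2: proof of (i).* Fix a sufficiently small $\alpha$ and any $a_0>0$. By Theorem 3.3, with probability tending to one, $J(\hat\theta)\le C\alpha$ and Lemma S.1 applies. By (S.6) and (S.10), at $\hat\theta$,
$$\bar H=\Omega+AA^\top+B\bar HB^\top+o_p(1).$$
On the event $\{a\ge a_0\}$, Lemma S.4 with $M=\bar H$ therefore gives $\rho(\hat B)^2\le1-a_0/2$, apart from an event of vanishing probability.

Thus $\hat\theta$ lies in a fixed compact set on which $B^j$ decays uniformly and geometrically. On that set, initial values are negligible and the uniform ergodic theorem applies to $|F_t|^2$ and to the integrand of $\underline\Delta$. Neither involves $H_t^{-1}$.

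We have $D(\check H_t)\ge\frac12|F_t|^2-C|F_t|^3$. Hence (S.11), (S.12) and (S.20) give, on $\{a\ge a_0\}$,
$$\Delta_T(\hat\theta)\ge\underline\Delta(\hat\theta)-o_p(1)\ge ca_0-o_p(1).$$
By Lemma S.3, this event has vanishing probability. So $\hat A\to0$ in probability, and (S.7) gives $\hat\varrho\to1$.

*Step 3: a better filter exists when $\lambda>\sqrt2-1$.* Fix a small $\alpha$, and consider the stationary filter for $\theta(\epsilon^{7/4},\epsilon)$ as $\epsilon\to0$. It satisfies
$$|M-I|\le C\epsilon^{3/4},\qquad H_t\succeq c\epsilon^{3/4}I,\qquad\|N_t\|_5\le C\sqrt\epsilon .$$
For fixed $\epsilon$, $\Delta_T$ converges to $\Delta=\mathbb E\{D(H_t)+\langle H_t^{-1}-I,v_t\rangle\}$. Eigenvalues below $1/2$ contribute at most
$$C\epsilon^{-3/4}\mathbb E\{(1+|v_t|)|N_t|^4\}=O(\epsilon^{5/4}).$$
Taylor expansion for the other eigenvalues gives
$$\Delta\le\tfrac12\mathbb E|N_t|^2-\mathbb E\langle N_t,v_t\rangle+C\epsilon\sqrt\alpha+o(\epsilon).$$
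By (S.17) and dominated convergence,
$$\epsilon^{-1}\mathbb E|N_t|^2\to\tfrac12\sigma^2(1+\lambda)^2,\qquad\epsilon^{-1}\mathbb E\langle N_t,v_t\rangle\to\frac{\sigma^2\psi}{1-\phi}.$$
By (S.18), $\Delta<0$ when $\alpha$, and then $\epsilon$, are small enough. Hence $\Delta_T(\hat\theta)\le-c'+o_p(1)$ for some $c'>0$, which may depend on $\alpha$.

*Step 4: proof of (ii).* Fix $n$. Let $G_t^{(n)}$ be the analogue of $G_t$ after deleting from $H_t$ the terms involving $z_{t-1},\dots,z_{t-n}$. The map $H_t\mapsto G_t$ is bounded and Lipschitz. For stable $\theta$, therefore,
$$|G_t-G_t^{(n)}|\le Ca\sum_{j=1}^n|z_{t-j}|^2 .$$
Write $v_t=\phi^nv_{t-n}+\alpha\sum_{j=1}^n\phi^{j-1}\Xi_{t-j}$. For each $j\le n$, the variables $\langle G_t^{(n)},\Xi_{t-j}\rangle$ are martingale differences, so their average is uniformly $o_p(1)$ by (S.15) and the net argument.

Since $\hat\theta$ is stable with probability tending to one, the first inequality of (S.16) gives
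$$\Delta_T(\hat\theta)\ge-Cn\|\hat A\|^2-C\phi^n-o_p(1).$$
Choose $n$ with $C\phi^n<c'/2$. Comparison with Step 3 bounds $\|\hat A\|$ away from zero. ∎
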